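# UNDECIDABILITY OF NONDEGENERACY IN CONSTRAINED LINEAR-QUADRATIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one can decide if a constrained linear-quadratic control problem is nondegenerate at every horizon, in the sense that the active constraints are linearly independent for all initial states in the interior of the feasible set. We show that this is undecidable for one fixed multi-input plant with unit box constraints on states and inputs, when the only data are positive diagonal rational weights. The same holds for continuous differentiability of the value functions. For a second fixed plant, which is stable and feasible from every state, it is also undecidable whether the gradient of the value function is a piecewise affine descriptor function at every horizon, and whether the infinite-horizon cost is differentiable. In contrast, nondegeneracy for all weights has an explicit, decidable characterization, provided that the origin is admissible and admissible inputs keep interior states in the interior.

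**Key words.** constrained finite time optimal control, multiparametric quadratic programming, degeneracy, descriptor function, undecidability

**AMS subject classifications.** 49N10, 90C20, 90C31, 93C55, 03D35

## 1. Introduction

The solution of a constrained finite-time optimal control (CFTOC) problem with linear dynamics and quadratic cost is a piecewise affine (PWA) function on a polyhedral partition of the state space [2, 14]. Baotić, Borrelli, Bemporad, and Morari [1] showed how to evaluate it without storing the polyhedra. Their tool is a *descriptor function*, a continuous PWA function whose slope changes between any two neighboring regions. One of their two constructions starts from the gradient of the value function, which is continuous when the underlying quadratic program (QP) is nondegenerate; see also [8].

In [1, Remark 3.5] they leave open which classes of control problems are guaranteed to be nondegenerate. A single horizon can be checked by computing the explicit solution, and so can all horizons if that solution stops changing after finitely many steps [10]. In this paper we ask whether an effective description of the problems that are nondegenerate at every horizon can exist at all.

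The answer depends on the role of the weights. If they are part of the data, there is no such description, even for a fixed plant with fixed constraints. The weights that give nondegeneracy at all horizons are not recursively enumerable (Theorems 1 and 2 and Corollary 1), so every checkable sufficient condition misses some of them. If the guarantee must hold for all weights, and the origin is admissible, then under an invariance assumption horizon one already decides the matter, and we give the exact condition (Theorem 3).

Testing a single linear program for degeneracy is NP-complete [4]. The simulation of machines by piecewise linear maps is classical [6, 12] and underlies the undecidability of stability for saturated systems [3]. The closest result to ours is due to Löfberg [7], who proved that global asymptotic stability of linear predictive control is undecidable. There a horizon-one controller is iterated, and the closed loop performs the computation. Here the computation must take place within one open-loop optimal trajectory, whose late stages influence the early ones. We cancel most of this influence and use the remainder to report halting to the first stage. In a static setting, the restrictions imposed by linear independence for all parameter values are studied in [5].

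Section 2 fixes the terminology. Section 3 treats given weights and section 4 treats arbitrary weights. Section 5 contains an example.

## 2. CFTOC and nondegeneracy

A prime denotes transposition, $z^{(i)}$ is a component of a vector, and $E_{(i)}$ is a row of a matrix. We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\|\cdot\|$ for the Euclidean norm, $z_+$ for the componentwise positive part, and $\mathbf 1$ for a vector of ones.

### 2.1. Problem formulation

For weights $Q,P\succeq0$ and $R\succ0$, let

$$
\begin{aligned}
J_N(x_0):=\min_U\quad & x_N'Px_N+\sum_{k=0}^{N-1}\left(x_k'Qx_k+u_k'Ru_k\right)\\
\text{s.t.}\quad & x_{k+1}=Ax_k+Bu_k,\quad E^xx_k+E^uu_k\le E,\quad k=0,\dots,N-1,
\end{aligned}\tag{1}
$$

where $U=(u_0,\dots,u_{N-1})$. Eliminating the states gives a strictly convex QP in $U$ with constraints $M^UU\le M+M^xx_0$. Its optimizer is $U^*(x_0)$, and the polyhedron of feasible initial states is $\mathcal X_N\subseteq\mathbb R^{n_x}$. The function $J_N$ is convex. The infinite-horizon cost $J_\infty$ is defined likewise, without the terminal term.

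### 2.2. Nondegeneracy and descriptor functions

**Definition 1.** *Problem (1) is nondegenerate at horizon $N$ if, for every $x\in\operatorname{int}\mathcal X_N$, the rows of $M^U$ that are active at $U^*(x)$ are linearly independent.*

The following fact is known [1, Theorem 7].

**Lemma 1.** *If (1) is nondegenerate at horizon $N$, then $J_N$ is $C^1$ on $\operatorname{int}\mathcal X_N$.*

*Proof.* Fix $x$. By independence there is a matrix $\Gamma$ with $M^U_{(i)}\Gamma=M^x_{(i)}$ for all active $i$. Then $U^*(x)+\Gamma(\tilde x-x)$ is feasible for $\tilde x$ near $x$. Its cost is a quadratic majorant of the convex function $J_N$ that touches it at $x$, so $J_N$ is differentiable there. A differentiable convex function on an open set is $C^1$. ∎

*Remark 2.1.* In [1, Definition 5] independence is required on all of $\mathcal X_N$. The proof above shows that it always fails on the boundary. For a feasible problem, that definition therefore amounts to Definition 1 together with $\mathcal X_N=\mathbb R^{n_x}$. Theorem 1 covers this stricter reading.

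A *critical region* is the closure of the set of states with a given optimal active set, when that set is full dimensional. Two regions are *neighbors* if their intersection has dimension $n_x-1$. The function $J_N$ is quadratic on each region. In accordance with [1, Definition 4], $\nabla J_N$ is a *descriptor function* if it exists, is continuous, and has different Jacobians on any two neighbors.

*Remark 2.2.* Nondegeneracy alone does not give different Jacobians. The problem $\min\{u_1^2+u_2^2: u_1\ge x,\ u_2\ge-x\}$ is nondegenerate and has value $x^2$ on both of its regions. The argument for [1, Theorem 8] also needs the active sets of neighbors to be nested. We verify this directly where it is used.

## 3. Nondegeneracy for given weights

We first encode a program in a piecewise linear map. We then study an auxiliary control problem whose optimal trajectories follow this map approximately. Both undecidability theorems are derived from one lemma about the auxiliary problem.

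### 3.1. A program as a piecewise linear map

A two-counter program has instructions $1,\dots,s$, where $s\ge2$ and instruction $s$ halts. Every other instruction $q$ refers to a counter $j\in\{1,2\}$ and is of one of two kinds:

* *Increment:* add one to counter $j$ and go to $q_1$.
* *Test:* if counter $j$ is zero, go to $q_1$; otherwise subtract one from it and go to $q_2$.

Let $\mathcal H$ be the set of positive integers $\nu$ for which the run from instruction 1 with counters $(\nu,0)$ halts. By Minsky's theorem [9, Chapter 14], there is a program for which $\mathcal H$ is recursively enumerable but not recursive. We fix such a program.

Put $d=s+3$ and let $e_0,\dots,e_d$ be the unit vectors of $\mathbb R^{d+1}$. Instruction $q$ with counter values $(n_1,n_2)$ is encoded by $e_q+n_1e_{s+1}+n_2e_{s+2}$. Coordinate $0$ starts the run. Coordinate $d$ vanishes during the run, and its costate will carry the halting signal. For $\alpha\in[0,1]$ define

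$$
\begin{aligned}
T(\xi):={}&|\alpha\xi^{(0)}|\,e_1+|\xi^{(0)}|\,e_{s+1}+\xi^{(s+1)}e_{s+1}+\xi^{(s+2)}e_{s+2}+\sum_{q=1}^{s-1}T_q(\xi)\\
&+\Big(4\xi^{(d)}+\sum_{i=1}^d\big(|\xi^{(i)}|-\xi^{(i)}\big)\Big)e_d .
\end{aligned}
$$

Here $T_q(\xi)=\xi^{(q)}(e_{q_1}+e_{s+j})$ for an increment, while for a test

$$
T_q(\xi)=\xi^{(q)}(e_{q_2}-e_{s+j})+\big(\xi^{(q)}-\xi^{(s+j)}\big)_+(e_{q_1}-e_{q_2}+e_{s+j}).
$$

The map $T$ is positively homogeneous and sends the code of a nonhalting configuration to the code of its successor. It sends a halting configuration to its counter part, which is a fixed point. For $\alpha=1/\nu$ we have $T(\pm e_0)=\alpha(e_1+\nu e_{s+1})$. Hence, with $c:=e_s+e_d$, for all $\tau\in\mathbb R$ and $k\ge1$,

$$
c'T^k(\tau e_0)=\begin{cases}\alpha|\tau| & \text{if }\nu\in\mathcal H\text{ and }k=K,\\ 0&\text{otherwise,}\end{cases}\tag{2}
$$

where $K=K(\nu)$ is one more than the number of steps before halting.

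Let $W$ have as its first $d$ rows the linear forms $\xi^{(1)},\dots,\xi^{(d)}$, followed by $\xi^{(0)}$, $\alpha\xi^{(0)}$, and the form $\xi^{(q)}-\xi^{(s+j)}$ of each test. Let $g$ be the number of rows, and set

$$
G:=\begin{bmatrix}W\\-W\\c'\end{bmatrix},\qquad m:=2g+1,\qquad \mathcal I:=\{1,\dots,d\}\cup\{g+1,\dots,g+d\}.
$$

Replacing each absolute value $|t|$ in $T$ by $t_++(-t)_+$ gives

$$
T(\xi)=L\xi+D(G\xi)_+ .
$$

These matrices have the following properties.

* **(P1)** $L$, $D$, and $\bar A:=L+DG$ do not depend on $\alpha$. Indeed, the two rows $\pm\alpha e_0'$ of $G$ correspond to equal columns of $D$.
* **(P2)** The columns of $D$ with indices in $\mathcal I$ equal $e_d$, and the last column is zero.
* **(P3)** The only nonzero entries of $Ge_d$ are $1,-1,1$, in positions $d,g+d,m$. Moreover, $\bar Ae_d=Le_d=3e_d$.
* **(P4)** $|G|\le2$ and $G'(G\xi)_+=W'W\xi+(c'\xi)_+\,c$.

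Fix an integer $\gamma\ge2$ that bounds the norms $|\cdot|$ of $L,D,G$ and of their transposes for all $\alpha\in[0,1]$. It then also bounds their spectral norms, and the same norms of $W$ and $W'$. Put

$$
\varepsilon:=\frac1{100\gamma^2}.
$$

Thus $\varepsilon\gamma\le1/200$, while $|\varepsilon\bar A|$, $|\varepsilon\bar A'|$, and the Lipschitz constant of $\varepsilon T$ in the norm $|\cdot|$ are at most $1/50$.

### 3.2. An auxiliary control problem

For inputs $v_k\in\mathbb R^m$ consider

$$
a_k=G\xi_k+v_k,\qquad \xi_{k+1}=\varepsilon(L\xi_k+Da_k)=\varepsilon\bar A\xi_k+\varepsilon Dv_k,\tag{3}
$$

with the cost

$$
\Phi(v):=\frac12\sum_{k=0}^{N-1}\big(\|a_k\|^2-\|W\xi_k\|^2\big).
$$

By (P1), the parameter $\alpha$ enters the cost but not the state equation. To make the stage cost definite we add a telescoping term, a standard device in linear-quadratic theory [15]:

$$
\varphi(\xi,a):=\tfrac12\|a\|^2-\tfrac12\|W\xi\|^2+\gamma^2\|\xi\|^2-\gamma^2\|\varepsilon(L\xi+Da)\|^2 .
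$$

The last term has magnitude at most $2\varepsilon^2\gamma^4(\|\xi\|^2+\|a\|^2)$. Therefore $\varphi\ge\frac14(\|\xi\|^2+\|a\|^2)$, and

$$
\sum_{k=0}^{N-1}\varphi(\xi_k,a_k)+\gamma^2\|\xi_N\|^2=\gamma^2\|\xi_0\|^2+\Phi(v).\tag{4}
$$

In particular, $\Phi$ is strictly convex. Its gradient with respect to $v_k$ is

$$
\lambda_k=a_k+\varepsilon D'p_{k+1},\tag{5}
$$

where the costates satisfy $p_N=0$ and

$$
p_k=\varepsilon\bar A'p_{k+1}+G'a_k-W'W\xi_k,\qquad k=1,\dots,N-1.\tag{6}
$$

The next lemma relates halting to the possibility that the inputs $v_0^{(i)}$, $i\in\mathcal I$, all reach their lower bounds together.

**Lemma 2.** *Let $\alpha=1/\nu$, and let $b_0=b>0$, $0\le b_k\le2^kb$, and $0\le\omega_k\le\infty$. Let $v$ minimize $\Phi$ subject to*

$$
-b_k\mathbf 1\le v_k\le\omega_k\mathbf 1,\qquad k=0,\dots,N-1,
$$

*and assume that its trajectory satisfies $|G\xi_k|\le b_k+\omega_k$ for these $k$.*

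(a) *If $\nu\notin\mathcal H$, then, whatever $N$ and $\xi_0$ are, $v_0^{(i)}\ge-b/2$ for some $i\in\mathcal I$.*

(b) *If $\nu\in\mathcal H$, $N>K$, and $\xi_0=\tau e_0$ with $\alpha\tau\varepsilon^{2K}\ge6b$, then $v_0^{(i)}=-b$ and $\lambda_0^{(i)}\ge b$ for all $i\in\mathcal I$.*

*Proof.* At the minimizer, $v_k$ is the projection of

$$
v_k-\lambda_k=-G\xi_k-\varepsilon D'p_{k+1}\tag{7}
$$

onto its box. Fix a component $i$, and write $t=(G\xi_k)^{(i)}$ and $t_1=\varepsilon(D'p_{k+1})^{(i)}$. Then

$$
a_k^{(i)}=\min\{\max\{-t_1,\ t-b_k\},\ t+\omega_k\}.
$$

The inner maximum differs from $t_+$ by at most $b_k+|t_1|$. Moreover, $t+\omega_k\ge t+|t|-b_k\ge t_+-b_k$. Hence $\delta_k:=a_k-(G\xi_k)_+$ satisfies

$$
|\delta_k^{(i)}|\le b_k+\varepsilon\big|(D'p_{k+1})^{(i)}\big|.\tag{8}
$$

Put $\eta_k:=(c'\xi_k)_+$. By (P4), equations (3) and (6) become

$$
\xi_{k+1}=\varepsilon T(\xi_k)+\varepsilon D\delta_k,\qquad p_k=\varepsilon\bar A'p_{k+1}+G'\delta_k+\eta_kc.\tag{9}
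$$

We first bound the distance from an exact run. Let

$$
\beta:=b+\max_{1\le k<N}2^{-k}\eta_k,\qquad \hat p:=\max_{1\le k\le N}2^{-k}|p_k|,
$$

where an empty maximum is zero. From (8) and (9),

$$
|p_k|\le\tfrac3{100}|p_{k+1}|+\gamma b_k+\eta_k .
$$

Thus $\hat p\le\frac6{100}\hat p+\gamma\beta$, and consequently

$$
\hat p\le2\gamma\beta,\qquad |\delta_k|\le2^k(b+2\varepsilon\gamma\hat p)\le2^{k+1}\beta.\tag{10}
$$

Let $\tau=\xi_0^{(0)}$, $\rho=\max_{1\le i\le d}|\xi_0^{(i)}|$, and $\bar\xi_k=\varepsilon^kT^k(\tau e_0)$. The errors $r_k=|\xi_k-\bar\xi_k|$ satisfy $r_0=\rho$ and $r_{k+1}\le r_k/50+2^k\beta/100$. By induction $r_k\le2^k(\rho+\beta/8)$, and so

$$
\big|\eta_k-(c'\bar\xi_k)_+\big|\le2^k(2\rho+\beta/4).\tag{11}
$$

Set $\theta=0$ in case (a) and $\theta=\alpha\tau(\varepsilon/2)^K$ in case (b). By (2) and (11), $\beta\le b+\theta+2\rho+\beta/4$, that is,

$$
\beta\le\tfrac43(b+\theta+2\rho).\tag{12}
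$$

Finally, let $\pi:=\varepsilon p_1^{(d)}$. By (7) and (P2), for $i\in\mathcal I$ the input $v_0^{(i)}$ is the projection of $-(G\xi_0)^{(i)}-\pi$ onto $[-b,\omega_0]$.

(a) By (10) and (12), $|\pi|\le4\varepsilon\gamma\beta\le\beta/50\le(b+\rho)/2$. Choose $i\in\mathcal I$ with $(G\xi_0)^{(i)}=-\rho$. Since $\rho-\pi\ge-b/2$ and $\omega_0\ge0$, we obtain $v_0^{(i)}\ge-b/2$.

(b) Now $\rho=0$ and $\theta\ge\alpha\tau\varepsilon^{2K}\ge6b$. By (11) and (12),

$$
2^{-K}\eta_K\ge\theta-(b+\theta)/3\ge\theta/2 ,
$$

so $\varepsilon^K\eta_K\ge\alpha\tau\varepsilon^{2K}/2\ge3b$. We follow this signal backward in time. By (P2), (P3), and (8), component $d$ of the costate equation (9) gives

$$
p_k^{(d)}\ge3\varepsilon p_{k+1}^{(d)}-2\varepsilon\big|p_{k+1}^{(d)}\big|-3\cdot2^kb+\eta_k .
$$

Put $h_k:=p_k^{(d)}+4\cdot2^kb$, so that $h_N>0$. If $h_{k+1}\ge0$, then $|p_{k+1}^{(d)}|\le h_{k+1}+8\cdot2^kb$, and therefore

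$$
h_k\ge\varepsilon h_{k+1}+(1-40\varepsilon)2^kb+\eta_k\ge\varepsilon h_{k+1}+\eta_k\ge0 .
$$

Backward induction yields $h_1\ge\varepsilon^{K-1}\eta_K$. Hence $\pi=\varepsilon h_1-8\varepsilon b\ge2b$. For $i\in\mathcal I$ we have $(G\xi_0)^{(i)}=0$, so $v_0^{(i)}=-b$ and $\lambda_0^{(i)}=\pi-b\ge b$. ∎

### 3.3. Generating diagonal weights

Our stage costs contain products of states and inputs, which (1) does not allow. They can be removed without making the plant depend on $\alpha$.

**Lemma 3.** *Let $\ell_\alpha(x,u)$ be a quadratic form whose coefficients are rational polynomials in $\alpha$, with $\ell_0$ positive definite. There are a rational $\mu>0$, a positive integer $\nu_0$, a rational matrix $F=[F^x\ F^u]$ with $|F|\le1/2$, and a diagonal matrix $\Pi_\alpha$ of rational polynomials such that*

$$
\ell_\alpha(x,u)=\mu\|x\|^2+\mu\|u\|^2+(F^xx+F^uu)'\,\Pi_\alpha\,(F^xx+F^uu)
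$$

*and $\Pi_\alpha\succ0$ for $0\le\alpha\le1/\nu_0$.*

*Proof.* Let $f_j$ range over the coordinates of $(x,u)$ and the sums of two distinct coordinates. The squares $f_j^2$ are a basis of the quadratic forms. For small rational $\mu>0$, the form $\ell_0-\mu(\|x\|^2+\|u\|^2+\sum_jf_j^2)$ is positive definite. By completing squares, it is a positive rational combination of squares of rational linear forms.

Write $\ell_\alpha-\ell_0=\sum_jc_j(\alpha)f_j^2$. Since $c_j(0)=0$, the coefficients $\mu+c_j(\alpha)$ are positive for small $\alpha$. Take all the linear forms above, suitably scaled, as the rows of $F$. ∎

Consider a problem with stage cost $\ell_\alpha$ and a positive diagonal terminal weight $P_0$. Append the state $z_{k+1}=F^xx_k+F^uu_k$ and use

$$
Q=\operatorname{diag}(\mu I,\Pi_\alpha),\qquad R=\mu I,\qquad P=\operatorname{diag}(P_0,\Pi_\alpha).\tag{13}
$$

For finite or infinite horizon, the cost of every input sequence changes only by $z_0'\Pi_\alpha z_0$. Optimizers and active constraints are unchanged, and the added eigenvalues are zero. If $|x_k|\le1$ and $|u_k|\le1$ are imposed, we may also impose $|z_k|\le1$, which is inactive for $k\ge1$.

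Nondegeneracy, differentiability, and the descriptor property are thus unaffected. In the next two proofs it suffices to construct a problem with stage cost $\ell_\alpha$, and then to use (13) with $\alpha=1/\nu$.

### 3.4. Undecidability, stable plant case

**Theorem 1.** *There are rational $A,B,E^x,E^u,E$, with $A$ Schur stable, $E>0$, and $\mathcal X_N=\mathbb R^{n_x}$ for all $N$, and a computable sequence $(Q_\nu,R,P_\nu)_{\nu\ge\nu_0}$ of positive diagonal rational weights, with the following properties.*

(a) *If $\nu\notin\mathcal H$, then at every horizon $N$ the problem is nondegenerate and $\nabla J_N$ is a descriptor function. Moreover, $J_\infty$ is $C^1$.*

(b) *If $\nu\in\mathcal H$, there is a state at which neither $J_\infty$ nor any $J_N$ with $N>K(\nu)$ is differentiable.*

*Proof.* Take the state $x=(\xi,y)$ with $y\in\mathbb R$. The dynamics are (3) with $v_k=u_k$, together with $y_{k+1}=0$. Put $S(u):=\sum_{i\in\mathcal I}(u^{(i)}+1)$ and impose

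$$
u_k\ge-\mathbf 1,\qquad S(u_k)\ge y_k-1 .\tag{14}
$$

We call the second inequality the *mixed constraint*. It is inactive for $k\ge1$, because $S\ge0$. The plant is stable, all constraints hold strictly at the origin, and every initial state is feasible.

Use the stage cost $\ell_\alpha=\varphi(\xi,G\xi+u)+y^2$ and the terminal cost $\gamma^2\|\xi\|^2+y^2$. By (4), the total cost is $\gamma^2\|\xi_0\|^2+y_0^2+\Phi(U)$. Let $U^\circ$ be its minimizer without the mixed constraint. It does not depend on $y_0$, and Lemma 2 applies to it with $b_k=1$ and $\omega_k=\infty$.

We note that $J_\infty$ is finite and $J_N\to J_\infty$ pointwise. Finiteness follows by taking $u_k=0$ for $k\ge1$. Any trajectory of finite cost tends to zero, so truncation gives $\limsup J_N\le J_\infty$. Conversely, the finite-horizon optimal inputs are bounded. A diagonal subsequence converges to an admissible infinite sequence with cost at most $\liminf J_N$.

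(i) *Nondegeneracy for $\nu\notin\mathcal H$.* We claim that

$$
S(u_0^*)\ge\tfrac12\qquad\text{for all }x_0\text{ and }N.\tag{15}
$$

If $y_0>3/2$, this follows from (14). Otherwise Lemma 2(a) gives $S(u_0^\circ)\ge1/2\ge y_0-1$, so $U^\circ$ is feasible and equals $U^*$.

The rows of the input bounds are distinct unit vectors, up to sign. The mixed row at $k=0$ is the sum of those with indices in $\mathcal I$. The active rows can therefore be dependent only if all these bounds are active, which (15) excludes.

(ii) *The descriptor property for $\nu\notin\mathcal H$.* By (i) and Lemma 1, $\nabla J_N$ is continuous. Let $\mathcal A$ be the active set of a critical region. Minimize the cost with the constraints in $\mathcal A$ as equalities and all others omitted, and call the value $J_{\mathcal A}(x)$. The multipliers and slacks of this problem are affine in $x$ and nonnegative on the region.

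We first find a state at which every input bound in $\mathcal A$ has a negative multiplier and every other input bound has positive slack. This sign pattern is that of an $n$-step vector in complementarity theory [11].

Take $\xi_0=0$, and for now enforce only the input bounds in $\mathcal A$. By (5), each component of $a_k$ equals the corresponding component of $G\xi_k-\mathbf 1$ if the input is fixed, and of $-\varepsilon D'p_{k+1}$ if it is free. Let $\hat a=\max_k|a_k|$. From (3) and (6),

$$
\max_k|\xi_k|\le2\varepsilon\gamma\hat a,\qquad \max_k|p_k|\le2\gamma\hat a .
$$

So $|G\xi_k|$ and $\varepsilon|D'p_{k+1}|$ are at most $\hat a/50$. This gives $\hat a\le1+\hat a/50$, whence $\hat a\le2$. A free input is thus at least $-2/25$, and a fixed input has multiplier at most $-1+2/25$. Now choose $y_0=1+S(u_0)$. The mixed constraint then holds with equality, so if it belongs to $\mathcal A$ it can be added with multiplier zero. This gives the required state.

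Next let $\mathcal A$ and $\mathcal B$ belong to neighbors, and suppose that there are $i\in\mathcal A\setminus\mathcal B$ and $j\in\mathcal B\setminus\mathcal A$. Exchanging the two sets if necessary, we may assume that $i$ is an input bound. Optimizer and multipliers are unique on the common boundary. Hence the multiplier of $i$ and the slack of $j$, both computed for $\mathcal A$, vanish on the hyperplane containing that boundary. Both are nonnegative on the region of $\mathcal A$, and neither is identically zero. They are therefore positive multiples of each other.

If $j$ is an input bound, this contradicts the signs just found. If $j$ is the mixed constraint, its slack depends on $y_0$, whereas the multiplier of $i$ does not. This is again a contradiction.

We may thus assume $\mathcal A\subsetneq\mathcal B$. Then $J_{\mathcal B}-J_{\mathcal A}$ is nonnegative everywhere and vanishes on the common boundary. By strict convexity it is positive wherever the optimal active set is $\mathcal A$. Such a function is not affine, so the two Hessians differ.

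(iii) *The infinite horizon for $\nu\notin\mathcal H$.* By (15), some component of $u_0^*$ with index in $\mathcal I$ has slack at least $1/(4d)$. Perturb the initial state by $\pm\Delta$, where $|\Delta|\le1/(4d)$, and change this one input component by the same amount as $y_0$. Both perturbed sequences are feasible. The parallelogram law and stability of the plant give

$$
J_N(x+\Delta)+J_N(x-\Delta)-2J_N(x)\le C\|\Delta\|^2,
$$

with $C$ independent of $N$. The convex limit $J_\infty$ satisfies the same inequality and is therefore $C^1$.

(iv) *The case $\nu\in\mathcal H$.* Let $N>K$, $\tau=6/(\alpha\varepsilon^{2K})$, and $x(t)=(\tau e_0,1+t)$. For $t\le0$ the mixed constraint is redundant, so

$$
J_N(x(t))=(1+t)^2+C_N
$$

with a constant $C_N$. For $t>0$, let $U$ be feasible and let $\lambda$ be the gradient at $U^\circ$. By optimality over a box, each componentwise product in $\sum_k\lambda_k'(u_k-u_k^\circ)$ is nonnegative. Convexity and Lemma 2(b) give

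$$
\Phi(U)-\Phi(U^\circ)\ge\sum_k\lambda_k'(u_k-u_k^\circ)\ge S(u_0)\ge t .
$$

Hence $J_N(x(t))\ge(1+t)^2+C_N+t$, and the one-sided derivatives at $t=0$ differ. Both relations pass to the limit $N\to\infty$. ∎

### 3.5. Undecidability, box constraints case

The preceding construction uses a mixed constraint and very large initial states. Neither is essential. We now let an unstable mode make the margins $b_k$ small.

**Theorem 2.** *There are a stabilizable rational pair $(A,B)$ and a computable sequence $(Q_\nu,R,P_\nu)_{\nu\ge\nu_0}$ of positive diagonal rational weights with the following properties. Under the constraints*

$$
|x_k|\le1,\qquad|u_k|\le1,\qquad k=0,\dots,N-1,
$$

*the set $\mathcal X_N$ is the whole unit box for every $N$, and:*

(a) *If $\nu\notin\mathcal H$, the problem is nondegenerate at every horizon.*

(b) *If $\nu\in\mathcal H$, there is an interior point of the box at which no $J_N$ with $N>K(\nu)$ is differentiable.*

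*Proof.* Take the state $(\xi,y,\sigma,\zeta)$ with scalar $y,\sigma,\zeta$, and write the input as $(u,w)\in\mathbb R^m\times\mathbb R$. The dynamics are (3) with $v_k=u_k+\zeta_k\mathbf 1$, together with

$$
\zeta_{k+1}=2\zeta_k+w_k,\qquad y_{k+1}=0,\qquad \sigma_{k+1}=y_k-\frac1{4d}\sum_{i\in\mathcal I}u_k^{(i)}=y_k+\frac12-\frac{S(u_k)}{4d}.
$$

The feedback $u=0$, $w=-2\zeta$ is stabilizing. On the unit boxes we have $|a_k|\le4\le2\gamma$ and $|\xi_{k+1}|\le\varepsilon(\gamma+2\gamma^2)<1$. The feedback $u=0$, $w=-\zeta$ therefore keeps the state in its box, which proves the claim about $\mathcal X_N$.

Let $\Lambda=2m\gamma$, and let $\sigma^+$ denote the successor of $\sigma$. Use the stage cost

$$
\ell_\alpha=\varphi(\xi,G\xi+u+\zeta\mathbf 1)+y^2+w^2+\Lambda\zeta^2+\kappa\big(\sigma^2-(\sigma^+)^2\big)
$$

and the terminal cost $\gamma^2\|\xi\|^2+y^2+\kappa\sigma^2+\Lambda\zeta^2$. The sum of the first four terms of $\ell_0$ is positive definite in all variables other than $\sigma$, and $\sigma^+$ does not depend on $\sigma$. We can thus fix a small rational $\kappa>0$ for which $\ell_0$ is positive definite. The total cost is

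$$
\gamma^2\|\xi_0\|^2+y_0^2+\kappa\sigma_0^2+\Phi(v)+\sum_{k=0}^{N-1}w_k^2+\Lambda\sum_{k=0}^{N}\zeta_k^2 .\tag{16}
$$

The problem is symmetric under a simultaneous sign change of states and inputs. From now on the initial state is an interior point.

(i) *Only the bound on $\sigma_1$ can be an active state constraint.* The bounds on $\xi_k$ and $y_k$ are inactive, and $|\sigma_k|\le1/2$ for $k\ge2$. Suppose that the optimal trajectory has $|\zeta_k|=1$ for a first index $k\le N-1$. By symmetry let $\zeta_k=1$. Then $w_{k-1}=1-2\zeta_{k-1}>-1$. Also $w_k=-1$. For $k<N-1$ this is forced by $\zeta_{k+1}\le1$, and for $k=N-1$ it follows by minimizing $w^2+\Lambda(2+w)^2$ over $[-1,1]$.

Decrease $w_{k-1}$ by a small $t>0$ and increase $w_k$ by $2t$. This lowers $\zeta_k$ by $t$, leaves every other $\zeta_j$ and all $\sigma_j$ unchanged, and preserves feasibility. From (5) and (6) we have $|p_j|\le4\gamma^2$ and $|\lambda_j|\le3\gamma$. The derivative of (16) at $t=0$ is therefore

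$$
-2w_{k-1}+4w_k-2\Lambda-\mathbf 1'\lambda_k\le2-4-4m\gamma+3m\gamma<0,
$$

contradicting optimality.

(ii) *A relaxed problem.* Omit the bound on $\sigma_1$. The feasible set becomes the product of a cube in $u$ and a polytope in $w$, and the optimizer does not depend on $y_0$. If $|y_0|\le1/2$, the omitted bound is redundant.

With $w$ fixed at its optimal value in the relaxed problem, $v$ minimizes $\Phi$ subject to the bounds

$$
b_k=1-\zeta_k\ge0,\qquad \omega_k=1+\zeta_k\ge0 .
$$

Here $b_0>0$, $b_{k+1}=1-2\zeta_k-w_k\le2b_k$, and $|G\xi_k|\le2=b_k+\omega_k$. Thus Lemma 2 applies.

(iii) *The case $\nu\notin\mathcal H$.* Suppose that the active rows are dependent. By (i), $|\sigma_1|=1$ and $|u_0^{(i)}|=1$ for all $i\in\mathcal I$. The multiplier of the bound on $\sigma_1$ contributes equally to all these inputs. By (5), (P2), and the optimality conditions, there is hence one number $t$ such that $u_0^{(i)}$ is the projection of $t-(G\xi_0)^{(i)}$ onto $[-1,1]$ for every $i\in\mathcal I$.

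Since $|(G\xi_0)^{(i)}|<1$ for these indices, the inputs all equal $1$ if $t\ge0$ and all equal $-1$ if $t<0$. By symmetry assume the latter. Then $\sigma_1=y_0+1/2$, which forces $y_0=1/2$. The optimizer therefore solves the relaxed problem, and $v_0^{(i)}=-b_0$ for all $i\in\mathcal I$. This contradicts Lemma 2(a).

(iv) *The case $\nu\in\mathcal H$.* Let $N>K$ and $b=\alpha\varepsilon^{2K}/12$. For $|t|<1/2$ consider the interior points

$$
x(t)=\big(\tfrac12e_0,\ \tfrac12+t,\ 0,\ 1-b\big).
$$

The relaxed problem has value $(\frac12+t)^2+C_N$ for a constant $C_N$, and this equals $J_N(x(t))$ when $t\le0$. When $t>0$, the bound $\sigma_1\le1$ requires $S(u_0)\ge4dt$.

Linearize the convex cost (16) at the relaxed optimizer. Because the relaxed feasible set is a product, the contribution of $w$ and the contribution of each component of $u$ are nonnegative. By Lemma 2(b), the components of $u_0$ with indices in $\mathcal I$ contribute at least $bS(u_0)$. Hence

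$$
J_N(x(t))\ge(\tfrac12+t)^2+C_N+4dbt\qquad(t>0),
$$

and $J_N$ is not differentiable at $x(0)$. ∎

**Corollary 1.** *For either of the two constrained plants above, neither of the following sets of positive diagonal rational weights is recursively enumerable:*

1. *the weights for which the problem is nondegenerate at every horizon;*
2. *the weights for which every $J_N$ is $C^1$ on $\operatorname{int}\mathcal X_N$.*

*For the plant of Theorem 1, the same holds for the weights for which every $\nabla J_N$ is a descriptor function, and for those for which $J_\infty$ is differentiable. For both plants, no computable function of the weights bounds the first degenerate horizon whenever one exists.*

*Proof.* By Theorems 1 and 2 and Lemma 1, the weights with index $\nu\ge\nu_0$ belong to any one of these sets exactly when $\nu\notin\mathcal H$. An enumeration of the set would make the complement of $\mathcal H$ recursively enumerable, and hence $\mathcal H$ recursive.

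Nondegeneracy at a given horizon is a first-order statement over the reals and is decidable [13]. A computable bound on the first degenerate horizon would therefore decide the first set. ∎

## 4. Nondegeneracy for all weights

Only the weights vary in section 3. We now show that a guarantee over all weights is much easier to characterize. Let

$$
\mathcal Z:=\{(x,u):E^xx+E^uu\le E\},
$$

let $\mathcal X$ be its projection onto the state space, and write $x^+=Ax+Bu$.

**Definition 2.** *A pair $(x,u)\in\mathcal Z$ is reducible if $u\ne0$, every active row satisfies $E^u_{(i)}u\ge0$, and either $x^+=0$ or $Bu=tx^+$ for some $t\ge0$.*

At a reducible pair, slightly shrinking $u$ is feasible and lowers the one-step cost for all weights.

**Theorem 3.** *Assume that $E\ge0$, that $\operatorname{int}\mathcal X\neq\emptyset$, and that $x^+\in\operatorname{int}\mathcal X$ whenever $(x,u)\in\mathcal Z$ and $x\in\operatorname{int}\mathcal X$. The following are equivalent.*

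1. *Problem (1) is nondegenerate at every horizon for all $Q,P\succeq0$ and $R\succ0$.*
2. *It is nondegenerate at horizon one for all such weights.*
3. *The active rows of $E^u$ are linearly independent at every pair $(x,u)\in\mathcal Z$ that has $x\in\operatorname{int}\mathcal X$ and is not reducible.*

*For rational data these conditions are decidable.*

*Proof.* The assumptions give $\operatorname{int}\mathcal X_N=\operatorname{int}\mathcal X$ and $J_N\ge J_N(0)=0$. Clearly 1 implies 2.

To see that 2 implies 3, we show that every pair that is not reducible is optimal at horizon one for suitable weights. If $u=0$, take $P=0$. Otherwise choose $P$ and a vector $f$ with $f'u<0$ as follows.

* If an active row has $E^u_{(i)}u<0$, take $P=0$ and $f=(E^u_{(i)})'$.
* If not, then $x^+\ne0$ and $Bu$ is not a nonnegative multiple of $x^+$. Choose $p$ with $p'x^+>0>p'Bu$, and take $P=pp'/(2p'x^+)$ and $f=B'p=2B'Px^+$.

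In both cases the matrix defined by

$$
2R=\frac{ff'}{-f'u}+I-\frac{uu'}{u'u}
$$

is positive definite and satisfies $2Ru+f=0$. This is the optimality condition for $u$.

Now assume 3 and argue by induction on $N$, with $J_0(x)=x'Px$. By the induction hypothesis and Lemma 1, the functions $J_0,\dots,J_{N-1}$ are differentiable on $\operatorname{int}\mathcal X$. Let $(x,u)$ be the pair at stage $k$ of an optimal trajectory that starts in $\operatorname{int}\mathcal X$, and put $p=\nabla J_{N-k-1}(x^+)$. The principle of optimality gives

$$
2Ru+B'p+\sum_{i\text{ active}}\lambda^{(i)}(E^u_{(i)})'=0,\qquad\lambda\ge0 .\tag{17}
$$

Convexity gives $p'x^+\ge J_{N-k-1}(x^+)\ge0$. If $x^+=0$, then $x^+$ is an interior minimizer and $p=0$. Were the pair reducible, the inner product of the left side of (17) with $u$ would be positive. So it is not reducible.

The active rows of $M^U$ thus form a block lower triangular matrix whose diagonal blocks have independent rows by condition 3. This proves nondegeneracy at horizon $N$. Finally, condition 3 is a first-order statement over the reals [13]. ∎

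*Remark 4.1.* The invariance assumption is automatic when $\mathcal X=\mathbb R^{n_x}$, as it is for the plant of Theorem 1. By Remark 2.1, a constrained plant with $E\ge0$ is nondegenerate in the literal sense of [1, Definition 5], for all weights and horizons, if and only if $\mathcal X=\mathbb R^{n_x}$ and condition 3 holds.

## 5. Example

Consider the scalar plant

$$
x_{k+1}=ax_k+u_k,\qquad u_k\ge-1,\qquad u_k\ge x_k-2 .
$$

Here $\mathcal X=\mathbb R$, and the active rows are dependent only at $(x,u)=(1,-1)$. At this pair both rows give $E^u_{(i)}u=1$, and $x^+=a-1$. The pair is reducible exactly when $a\le1$. For $a\le1$, Theorem 3 therefore guarantees nondegeneracy for all weights and horizons, although the constraints are dependent at a feasible point.

For $a>1$ the weights matter. The derivative of $Ru^2+P(a+u)^2$ at $u=-1$ is $2(P(a-1)-R)$, so horizon one is degenerate exactly when $P(a-1)\ge R$. If the inequality is strict, then $u^*(x)=\max\{-1,x-2\}$ near $x=1$, and the derivative of $J_1$ jumps there by $2(P(a-1)-R)$.

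## 6. Conclusion

The problem of identifying the control problems that are nondegenerate at every horizon has two answers.

1. For given weights there is no effective characterization, even for one plant with unit box constraints and diagonal weights. Asking only for differentiable value functions does not help.
2. For all weights together, and under the assumptions of Theorem 3, there is an explicit one-step characterization.

The plants of section 3 have fixed but large dimensions, determined by the chosen program. We do not know whether undecidability persists for plants with a single input.
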